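\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\lie}[1]{\mathrm{L}_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\us}[1]{u^{#1}_{\mathrm{sing}}}
\newcommand{\um}[1]{u^{#1}_{\max}}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\sat}{sat}

\begin{document}
\title{\textbf{A Short Derivation of the Analytic Tracking Law for a Class of Driftless x-Flat Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the closed-form costate and the tracking law of Buchinger, Hartl, Ecker and Sch\"oberl for driftless x-flat systems with three states and two inputs, under their relation between the weighting matrices. Singular arcs are understood as in their proof: both stationary conditions hold and the regular input is nonzero. With the flat output taken as part of the coordinates, the maximum principle reduces on such an arc to a homogeneous linear differential equation. On an arc that reaches the final time its solution is zero, which is the costate formula. One scalar identity then yields both the singular input and, away from saturation, the local attractivity of the singular manifold. No costate ansatz and no iterated Lie brackets are needed. The steerable axle shows that the restrictions on the arc cannot be dropped and that the bang arcs of the law need not be extremal.
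\end{abstract}

\section{Introduction}
Steering the output of a nonlinear system
\begin{equation}\label{eq:system}
  \dot x = g_1(x)u^1+g_2(x)u^2
\end{equation}
along a reference at least cost is a basic task of optimal control. Pontryagin's maximum principle (PMP) turns it into a two-point boundary-value problem \cite{liberzon}, which can rarely be solved by hand. Differential flatness \cite{flmr} provides structure that sometimes makes this possible.

Buchinger, Hartl, Ecker and Sch\"oberl \cite{bhes} found such a case. They consider $x$-flat systems \eqref{eq:system} with three states and a cost that is quadratic in the tracking error and its rate. Under a relation between the weights, they obtain the costate on the singular arc \cite[Theorem 4.1]{bhes} and a feedback law as a candidate for the optimal control \cite[Theorem 4.2]{bhes}. Their proof, the only one known to us, substitutes a product ansatz into the costate equation and determines its coefficient. It then differentiates the switching function twice, expands the iterated Lie brackets with six structure functions, and solves a linear system for $\dot u^1$ and $u^2$. For the bang arcs, the second derivative is evaluated again off the singular manifold.

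In this work, the ansatz is replaced by a choice of coordinates, and the remaining computations by one differentiation of a vector in the plane. The tools are classical. Straightening the vector field of a singular input goes back to Kelley \cite{kelley}, and costates are eliminated in favor of output derivatives in \cite{chaplais}. Linear equations behind nonlinear tracking problems were studied by L\"ober \cite{loeber}. The scalar form of our error equation appears for the double integrator in \cite[Section 2.2]{flt}. Aligning a vehicle with a desired velocity is the idea of vector-field-orientation control \cite{vfo}, the reaching estimate is standard for sliding modes \cite{utkin}, and completing the square is standard in linear-quadratic control \cite{willems}. From \cite{bhes} we keep the use of linear independence to identify the costate, and the switching variable of the feedback. The contributions are
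\begin{itemize}
  \item a short proof of the costate formula on singular arcs that reach the final time, where, as in \cite{bhes}, $u^1$ is stationary and nonzero on the arc,
  \item a single identity that gives the singular input and, away from saturation, local finite-time attractivity of the singular manifold, together with a proof that trajectories staying on this manifold are globally optimal,
  \item examples showing that the restrictions on the arc are needed and that the bang arcs need not satisfy PMP.
\end{itemize}

\section{Notation and Preliminaries}
All data are smooth and inputs are measurable. Relations that involve inputs hold almost everywhere, and a function is identified with its continuous representative if it has one. Elements of $\mathbb R^2$ are columns, and $M\succ0$ means symmetric and positive definite.

\subsection{Differential Geometry}
The state $x$ evolves on a manifold $\mathcal M$ of dimension three. For $\varphi:\mathcal M\to\mathbb R^2$, the differential $\dd\varphi$ and the Lie derivative $\lie{g}\varphi=\dd\varphi(g)$ are taken componentwise. The Lie bracket is fixed by $\lie{[g_1,g_2]}=\lie{g_1}\lie{g_2}-\lie{g_2}\lie{g_1}$.

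\subsection{Optimal Control Problem}\label{sub:ocp}
The optimal control problem (OCP) is to minimize
\begin{equation}\label{eq:cost}
  J=\phi(T,x(T))+\int_0^T\psi(t,x,u)\dd t
\end{equation}
subject to \eqref{eq:system}, $x(0)=x_0$ and $u\in\mathcal U=\{|u^i|\le\um{i},\ i=1,2\}$. Let $H=\psi+\lambda(g_1u^1+g_2u^2)$ and $\xi_i=\partial_{u^i}H$. An \emph{extremal} is an admissible trajectory with a costate $\lambda$ such that
\begin{equation}\label{eq:pmp}
  \dot\lambda=-\partial_xH,\qquad \lambda(T)=\partial_x\phi(T,x(T)),
\end{equation}
and $u$ minimizes $H$ over $\mathcal U$. By PMP, optimal trajectories are extremals \cite{liberzon}.

A \emph{singular arc} of an extremal is a closed interval of positive length on which $\xi_1=\xi_2=0$ and $u^1\ne0$. It is \emph{terminal} if it contains $T$. These are the conditions under which \cite[Theorem 4.1]{bhes} is proved, although its statement does not list them. There, (21) and (22) are $\xi_2=\xi_1=0$, (23) arises from a division by $u^1$, and (27) evaluates the arc at $T$.

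\subsection{Differential Flatness}
As in \cite{bhes}, $x$-flatness with flat output $\varphi$ means that \eqref{eq:system} is locally static feedback equivalent to the chained form $\dot z^1=v^1$, $\dot z^2=z^3v^1$, $\dot z^3=v^2$ with $\varphi=(z^1,z^2)$, see also \cite{mr,lr}. We also adopt the standing normalization $\lie{g_2}\varphi=0$ of \cite{bhes}. Set
\begin{equation}\label{eq:ac}
  a=\lie{g_1}\varphi,\qquad c=\lie{[g_1,g_2]}\varphi=-\lie{g_2}a .
\end{equation}
The fields $g_1,g_2,[g_1,g_2]$ span the tangent space, since this holds for the chained form and depends only on $\mathrm{span}\{g_1,g_2\}$. The map $\dd\varphi$ is onto and sends them to $a,0,c$. Hence \emph{$a,c$ is a basis of $\mathbb R^2$} at every point.

\section{Problem Statement}
For a reference $y_d$, the tracking error is $e=y_d-\varphi$, so that $\dot e=\dot y_d-au^1$. The costs in \eqref{eq:cost} are
\begin{equation}\label{eq:costs}
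  \phi=\tfrac12e^\top\bar Qe,\qquad
  \psi=\tfrac12\big(e^\top Qe+\dot e^\top M\dot e\big),
\end{equation}
with constant $\bar Q,M\succ0$ and $Q=\bar QM^{-1}\bar Q$. We write $\ip{v}{w}=v^\top Mw$, denote the associated norm by $\|\cdot\|$, and put
\[
  K=M^{-1}\bar Q,\qquad \rho=\dot e+Ke,\qquad \hat\lambda=-e^\top\bar Q\dd\varphi .
\]
Thus $Q=\bar QK=MK^2$. The covector $\hat\lambda=\partial_x\phi$ satisfies the terminal condition in \eqref{eq:pmp}. The problem is to show that it is the costate, and to find the corresponding inputs.

Complete $y=\varphi(x)$ to local coordinates $(y,\theta)$ and write $\lambda=p^\top\dd y+\eta\dd\theta$. Since $\lie{g_2}y=0$, we have $g_2=\gamma\partial_\theta$ with $\gamma\neq0$. Consequently $\xi_2=\gamma\eta$ and $c=-\gamma\partial_\theta a$. For $\eta=0$ the Hamiltonian is
\[
  H=\tfrac12e^\top Qe+\tfrac12\|\dot y_d-v\|^2+p^\top v,\qquad v=au^1,
\]
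and its gradient with respect to $v$ is $q=p-M\dot e$. By the chain rule, wherever $\eta=0$,
\begin{equation}\label{eq:key}
\begin{gathered}
  \xi_1=q^\top a,\qquad \dot\xi_2=\gamma\dot\eta=u^1q^\top c,\\
  \dot p=Qe-u^1(\partial_ya)^\top q .
\end{gathered}
\end{equation}
The last two relations are the components of $\dot\lambda=-\partial_xH$. For $\lambda=\hat\lambda$ one has
\begin{equation}\label{eq:hat}
  \eta=0,\qquad p=-\bar Qe,\qquad q=-M\rho .
\end{equation}

\section{Main Results}
The first result contains \cite[Theorem 4.1]{bhes} and also covers singular arcs that are not terminal.

\begin{theorem}\label{th:costate}
Let \eqref{eq:system} be $x$-flat with $\lie{g_2}\varphi=0$, and let the OCP have the costs \eqref{eq:costs} with $Q=\bar QM^{-1}\bar Q$. On every singular arc, $\lambda=\dot e^\top M\dd\varphi$ and $\dot\rho=K\rho$. On a terminal singular arc, $\rho=0$, that is,
\begin{equation}\label{eq:costate}
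  \lambda=-e^\top\bar Q\dd\varphi=\dot e^\top M\dd\varphi .
\end{equation}
Conversely, on any interval on which a trajectory satisfies $\rho=0$, the covector $\hat\lambda$ solves the costate equation with $\xi_1=\xi_2=0$.
\end{theorem}

\begin{proof}
On a singular arc $\eta=0$, so \eqref{eq:key} gives $q^\top a=q^\top c=0$. Thus $q=0$, which means $p=M\dot e$, and \eqref{eq:key} leaves $\dot p=Qe$. Hence $\rho=M^{-1}p+Ke$ is absolutely continuous and
\[
  \dot\rho=K^2e+K\dot e=K\rho .
\]
These conclusions do not involve $\theta$, so they hold on the whole arc. On a terminal arc, $p(T)=-\bar Qe(T)$ says $\rho(T)=0$, and therefore $\rho\equiv0$.

Conversely, if $\rho=0$, then \eqref{eq:hat} gives $q=0$ and $\dot p=\bar QKe=Qe$. This is \eqref{eq:key} with $\xi_1=\xi_2=0$.
\end{proof}

In particular, the error obeys $\dot e=-Ke$ on a terminal singular arc. On any other singular arc, \eqref{eq:costate} holds either everywhere or nowhere.

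The feedback law of \cite{bhes} is built from the quantities
\begin{gather*}
  A_{11}=\|a\|^2,\quad A_{12}=A_{21}=\ip{a}{c},\quad A_{22}=\|c\|^2,\\
  \Delta=A_{11}A_{22}-A_{12}A_{21},\quad b_1=\ip{\beta}{a},\quad b_2=\ip{\beta}{c},
\end{gather*}
where $\beta=\ddot y_d-(u^1)^2\lie{g_1}a-K^2e$. Its switching variable, denoted there by $\dot\xi_2$, is the expression $u^1q^\top c$ of \eqref{eq:key} evaluated at $\hat\lambda$, namely
\[
  \sigma=-u^1\ip{\rho}{c}.
\]
Let $\sat_i$ be the projection of $\mathbb R$ onto $[-\um{i},\um{i}]$.

\begin{theorem}\label{th:law}
Under the assumptions of Theorem~\ref{th:costate}, let
\[
  \us1=\frac{\ip{\dot y_d+Ke}{a}}{A_{11}},\qquad
  \us2=-\frac{A_{11}b_2-A_{21}b_1}{\Delta\,u^1},
\]
and consider, where $\us1\ne0$, the feedback
\begin{equation}\label{eq:law}
\begin{aligned}
  u^1&=\sat_1(\us1),\\
  u^2&=\begin{cases}\sign(\sigma)\,\um2,&\sigma\ne0,\\ \sat_2(\us2),&\sigma=0.\end{cases}
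\end{aligned}
\end{equation}
Let $\Omega$ be the set of all $(t,x)$ with $0<|\us1|<\um1$ and $|\us2|<\um2$, and let $\mathcal S=\Omega\cap\{\sigma=0\}$.
\begin{enumerate}
\item[(i)] The feedback minimizes $H(t,x,\cdot,\hat\lambda)$ over $\mathcal U$. The Legendre--Clebsch condition $A_{11}>0$ and its generalized form $\Delta\,(u^1)^2>0$ hold.
\item[(ii)] On every singular arc with \eqref{eq:costate}, in particular on every terminal one, $\sigma=0$ and the input equals $(\us1,\us2)$, in agreement with \eqref{eq:law}. Conversely, $\hat\lambda$ solves the costate equation along every closed-loop arc with $\sigma=0$ and $|\us1|\le\um1$.
\item[(iii)] From each point of $\mathcal S$ starts a closed-loop trajectory that remains in $\mathcal S$ as long as it remains in $\Omega$. For each compact $C\subset\Omega$ there are $\varepsilon,\delta>0$ such that every closed-loop trajectory with $|\sigma(t_0)|\le\delta$ that lies in $C$ on $[t_0,t]$ satisfies
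\[
  |\sigma(t)|\le\max\{0,\ |\sigma(t_0)|-\varepsilon(t-t_0)\}.
\]
\item[(iv)] A closed-loop trajectory that lies in $\mathcal S$ on $[t_0,T]$ is globally optimal for the OCP started at $(t_0,x(t_0))$.
\end{enumerate}
\end{theorem}
\smallskip

The proof is in the appendix. The law \eqref{eq:law} is that of \cite[Theorem 4.2]{bhes}, where it is called an optimal solution candidate. Parts (i)--(iii) are the properties established there under this name, with the reaching time made explicit, and (iv) is an addition. The attractivity argument of \cite{bhes} is local in the same sense as (iii). It takes $u^1$ stationary and $|\sigma|$ small, and assumes $|h^2|<\um2$ for a function $h^2$ that equals $\us2$ where $\sigma=0$. If ``candidate'' is instead read as saying that every closed-loop trajectory is an extremal, the claim is false, as shown next.

\section{Example}\label{sec:example}
This section is not needed for the proofs. It shows that the restrictions above belong to the problem. The steerable axle considered in \cite{bhes} has $x=(y,\theta)$, $\dot y=au^1$ and $\dot\theta=u^2$, with
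\[
  a=(\sin\theta,\cos\theta)^\top,\qquad c=(-\cos\theta,\sin\theta)^\top .
\]
Take $M=\bar Q=Q=I$ and $\um1=\um2=2$. Since $\eta$ enters $H$ only through $\eta u^2$, the relations \eqref{eq:key} hold for all $\eta$, and the last one reads $\dot p=e$.

\emph{Bang arcs need not be extremal.} Let $y_d=(0,t)^\top$. The motion $x=(0,t,0)$, $u=(1,0)$ lies in $\mathcal S$. Keep it on $[t_1,T]$, where $0<t_1<T$, and continue it backward from $t_1$ with $u=(\us1,2)$. By \eqref{eq:sigma} below, $\dot\sigma(t_1^-)=-2$. Hence $\sigma>0$ and $0<u^1<2$ on some interval $[t_0,t_1)$ of length less than one. The result is a bang-singular trajectory of \eqref{eq:law}, and after shifting $t$ and $y^2$ we may assume $t_0=0$.

Suppose it is an extremal. Then $\mu=p+e$ satisfies $\dot\mu=\rho$ and $\mu(T)=0$. Moreover $q=\mu-\rho$ and $\rho=-(\sigma/u^1)c$. Since $c(\tau)^\top a(t)=\sin(\theta(\tau)-\theta(t))$, we obtain for $t<t_1$
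\[
  \xi_1(t)=\mu(t)^\top a(t)=\int_t^{t_1}\frac{\sigma(\tau)}{u^1(\tau)}\sin\big(2(\tau-t)\big)\dd\tau>0 .
\]
This contradicts the minimum condition, because $u^1$ is not at a bound. In particular, the trajectory is not optimal.

\emph{The arc must be terminal, and $\xi_1=0$ is needed.} Let $T=2$. Choose a smooth convex function $G$ on $[0,2]$ that is constant on $[0,1]$ but not on $[0,2]$. Add a constant to it so that $2G(2)+\dot G(2)=0$. Then $\dot G\ge0$ and $G(0)<0$. Let $x_0=0$ and $u^2=0$, so that $a$ is constant. Let $u^1$ be smooth, with $0<u^1<2$ on $[0,1)$ and $u^1=2$ on $[1,2]$. Put $p=G\exp(t)\,a$ and $\eta=0$, and define the reference by $y_d=y+\dot p$. Then
\[
  \dot p=e,\quad p(2)=-e(2),\quad q=-(\ddot G+2\dot G)\exp(t)\,a .
\]
Thus $q^\top c=0$, while $\xi_1=0$ on $[0,1]$ and $\xi_1\le0$ on $[1,2]$. As $H$ is convex in $u^1$ and independent of $u^2$, this is an extremal, with $\xi_2=0$ up to the final time. On its singular arc $[0,1]$, however, $\rho=2G(0)\exp(t)\,a\ne0$, so \eqref{eq:costate} fails.

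\emph{The condition $u^1\neq0$ is needed.} For $y_d=(1,0)^\top$, the rest position $x=0$, $u=0$ is an extremal with $p=(t-T-1)y_d$ and $\eta=0$. It has $\xi_1=\xi_2=0$ on $[0,T]$, but $\lambda\ne0=\dot e^\top M\dd\varphi$.

\section{Conclusion}
Both results of \cite{bhes} follow from the behavior of the residual $\rho=\dot e+Ke$. It solves $\dot\rho=K\rho$ on singular arcs and therefore vanishes on terminal ones. The component of $\dot\rho$ orthogonal to the direction of motion gives the singular input and, away from saturation, the local reaching property. Trajectories that stay in $\mathcal S$ are globally optimal, whereas the bang arcs of the law can violate PMP. The optimal synthesis away from $\mathcal S$ is not determined here.

\section*{APPENDIX}
\noindent\emph{Proof of Theorem~\ref{th:law}.}
(i) The matrix $[A_{ij}]$ is the Gram matrix of the basis $a,c$, so $A_{11}>0$ and $\Delta>0$. For $\lambda=\hat\lambda$, the Hamiltonian does not depend on $u^2$, and \eqref{eq:key} and \eqref{eq:hat} give
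\begin{equation}\label{eq:xi1}
  \partial_{u^1}H=-\ip{\rho}{a}=A_{11}(u^1-\us1).
\end{equation}
Hence $H$ is minimal at $u^1=\sat_1(\us1)$.

Parts (ii) and (iii) rest on one identity. Let $u^1=\us1\ne0$, let $u^2$ be arbitrary, and let
\[
  n=u^1\Big(c-\frac{A_{12}}{A_{11}}a\Big)
\]
be the component of $u^1c$ orthogonal to $a$. Then $\|n\|^2=\Delta\,(u^1)^2/A_{11}>0$, and the definition of $\us2$ reads $\ip{\beta}{n}=-\|n\|^2\us2$. By \eqref{eq:xi1}, the vector $\rho\in\mathbb R^2$ is also orthogonal to $a$, so
\begin{equation}\label{eq:rho}
  \sigma=-\ip{\rho}{n},\qquad \rho=-\sigma n/\|n\|^2 .
\end{equation}
Now differentiate $\rho=\dot y_d-au^1+Ke$. With $\dot a=u^1\lie{g_1}a-u^2c$ from \eqref{eq:ac} and $\dot e=\rho-Ke$, this gives
\[
  \dot\rho=K\rho+\beta-\dot u^1a+u^1u^2c .
\]
Inserting this and \eqref{eq:rho} into $\dot\sigma=-\ip{\dot\rho}{n}-\ip{\rho}{\dot n}$ yields
\begin{equation}\label{eq:sigma}
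  \dot\sigma=\|n\|^2(\us2-u^2)+\ell\sigma ,
\end{equation}
where $\ell=\ip{Kn+\dot n}{n}/\|n\|^2$. Since $n$ is a smooth function of $(t,x)$, the coefficient $\ell$ is a smooth function of $(t,x,u^2)$.

(ii) On a singular arc with \eqref{eq:costate} we have $\rho=0$ and thus $\sigma=0$. Then \eqref{eq:xi1} gives $u^1=\us1$, and \eqref{eq:sigma} gives $u^2=\us2$. These values are admissible, so they agree with \eqref{eq:law}. Conversely, $u^1=\us1\neq0$ and $\sigma=0$ imply $\rho=0$ by \eqref{eq:rho}, and Theorem~\ref{th:costate} applies.

(iii) Under the smooth feedback $(\us1,\us2)$, equation \eqref{eq:sigma} becomes $\dot\sigma=\ell\sigma$. A solution starting in $\mathcal S$ therefore keeps $\sigma=0$, and it obeys \eqref{eq:law} while it is in $\Omega$. Given $C$, compactness provides $\varepsilon,\delta>0$ such that
\[
  \|n\|^2\big(\um2-|\us2|\big)\ge2\varepsilon,\qquad |\ell|\,\delta\le\varepsilon
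\]
on $C$ for all admissible $u^2$. By \eqref{eq:law} and \eqref{eq:sigma}, $\frac{\dd}{\dd t}|\sigma|\le-\varepsilon$ whenever $0<|\sigma|\le\delta$. Integration gives the estimate.

(iv) Since $MK=\bar Q$ and $K^\top MK=Q$, expanding the square gives $\frac12\|\rho\|^2=\psi+\frac{\dd}{\dd t}\phi$ along every trajectory. The cost of any admissible input from $(t_0,x(t_0))$ is therefore
\[
  \phi(t_0,x(t_0))+\frac12\int_{t_0}^T\|\rho\|^2\dd t .
\]
The first term does not depend on the input. By \eqref{eq:rho}, the second vanishes for a closed-loop trajectory in $\mathcal S$. \hfill$\blacksquare$

\end{document}
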